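\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize, noabbrev]{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gw}{\mathsf{w}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\scap}{cap}

\title{On the Depth Complexity of Random Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The depth complexity of a polytope counts the rounds of pairwise convex hulls and Minkowski sums needed to build it. Equivalently, it is the minimal depth of an input convex maxout network, of any width, that computes its support function. Depth $\lceil\log_2 k\rceil$ suffices for $k$ vertices, and Valerdi showed that cyclic polytopes attain this bound in every dimension $n\geq4$.

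  We determine the order of the depth of a typical polytope in every fixed dimension. With high probability, the convex hull of $k$ uniform random points of the sphere or the ball in $\R^n$ has depth $\Theta(\log\log k)$ for $n=3,4$, depth $\Theta(\sqrt{\log k})$ for $n=5$, and depth $\Theta(\log k)$ for $n\geq6$. Thus, below a critical dimension, Minkowski sums reduce depth exponentially for polytopes that are indecomposable and have no special structure. The upper bounds are exact constructions, valid for every polytope that is close to a ball and has no large clusters of vertices. The lower bounds come from a metric entropy estimate for all polytopes of a given depth, and they also hold for approximation.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \textit{input convex maxout network} of depth $0$ is a linear function on $\R^n$. One of depth $m\geq1$ is a function
\[
  f=\sum_{i=1}^q\max\{f_{i1},f_{i2}\},
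\]
where the $f_{ij}$ are networks of smaller depth and the width $q$ is arbitrary. This is the bias-free, rank-two form of the architecture in \cite{domingo}, a variant of the Input Convex Neural Networks (ICNNs) of \cite{amos}.

Every such $f$ is the \textit{support function} $h_P(u)=\max_{p\in P}p\cdot u$ of a polytope $P$. Sums of functions become Minkowski sums, and maxima become convex hulls of unions. The least depth of a network computing $h_P$ is the \textit{depth complexity} $d(P)$ of Valerdi \cite{valerdi}, which is implicit in the work of Hertrich, Basu, Di Summa and Skutella \cite{hertrich}. Points have depth $0$, and for $m\geq1$ we have $d(P)\leq m$ exactly when
\begin{equation}\label{eq:depth}
  P=\sum_{i=1}^q\conv(P_{i1}\cup P_{i2})\quad\text{for some polytopes with }d(P_{ij})\leq m-1.
\end{equation}

The basic theory is summarized in the next statement. Throughout the paper, $\log$ denotes the logarithm in base $2$.

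\begin{theorem}[Valerdi \cite{valerdi}]\label{thm:valerdi}
  Depth complexity has the following properties.
  \begin{enumerate}[label=(\alph*)]
  \item Minkowski sums and affine images of polytopes of depth at most $m$ have depth at most $m$.
  \item The convex hull of $k$ polytopes of depth at most $m$ has depth at most $m+\lceil\log k\rceil$.
  \item Polygons have depth at most $2$.
  \item If $k$ vertices of $P$ are pairwise adjacent, then $d(P)\geq\lceil\log k\rceil$.
  \end{enumerate}
\end{theorem}

By (b), a polytope with $k$ vertices can be built in depth $\lceil\log k\rceil$, and this uses no Minkowski sums. By (d), sums are of no help for cyclic polytopes in dimension $n\geq4$. Whether depth is bounded in dimension $3$ was left open in \cite{valerdi}. Networks with negative weights behave very differently: Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{brunck} showed that two hidden ReLU layers represent every continuous piecewise linear function.

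Later lower bounds also concern specially chosen polytopes. Bakaev, Brunck, Hertrich, Reichman and Yehudayoff \cite{bakaev-icnn} constructed $3$-polytopes of unbounded depth in the weaker ICNN model. Bakaev, Brunck and Yehudayoff \cite{bakaev-approx}, and Bakaev and Yehudayoff \cite{bakaev-sym}, proved that simplices cannot be approximated in less than their exact depth. In the other direction, the examples in \cite{valerdi} that do much better than $\log k$, such as zonotopes and products, are assembled from Minkowski sums by design.

This leaves open how powerful the model is in general. Do Minkowski sums help to build a polytope that has no special structure? And how deep is a typical polytope?\\

\noindent\textit{Depth Complexity Results}\\

We answer both questions for the two classical models of random polytopes. Define
\[
  \psi_n(t)=
  \begin{cases}
    \log\log t & \text{if } n=3,4,\\
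    \sqrt{\log t} & \text{if } n=5,\\
    \log t & \text{if } n\geq6.
  \end{cases}
\]

\begin{theorem}\label{thm:main}
  For every $n\geq3$ there are constants $c,C>0$ with the following property. Let $P_k$ be the convex hull of $k$ independent uniform points of the unit sphere of $\R^n$, or of the unit ball. If $k$ is large, then with probability at least $1-1/k$,
  \[
    c\,\psi_n(k)\leq d(P_k)\leq C\,\psi_n(k).
  \]
\end{theorem}

Almost surely $P_k$ is simplicial, and so it has no nontrivial Minkowski decomposition \cite{shephard}. Even so, sums in the inner layers reduce its depth exponentially in dimensions $3$ and $4$, and quadratically in dimension $5$. From dimension $6$ on they save at most a constant factor. The theorem also shows that depth is unbounded in dimension $3$.

In \cref{sec:upper}, we prove a deterministic upper bound for all polytopes that are close to the ball and whose vertices do not cluster (\cref{thm:upper}). Its core is a way to move the vertices of a grid-like polytope independently of each other, using very few layers. The vertices are addressed by strings of digits, and each layer reads one digit. A digit that refines the grid by a factor $M$ takes about $M^{n-1}$ values. By Khintchine's inequality, reading it increases the required curvature only by a factor $M^{(n-1)/2}$. At the same time, the displacements that we have to produce shrink by a factor $M^2$. These two effects balance when $n=5$.

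In \cref{sec:lower}, we show that the polytopes of depth at most $\psi_n(1/\varepsilon)/12$ have asymptotically smaller metric entropy at scale $\varepsilon$ than the family of all convex bodies (\cref{thm:entropy}). The proof is a recursion for Gaussian widths in which each layer changes the resolution, mirroring the construction. Complete subgraphs cannot give these bounds for $n\neq4$. Applied to $P_k$, \cref{thm:valerdi}(d) yields at most $2$ when $n=3$, and at most $\log\log k+O(1)$ in any fixed dimension.

In \cref{sec:random}, we apply both results to $P_k$.

Several ingredients are borrowed. \cref{lem:littlewood} is the dual form of an inequality of Littlewood \cite{littlewood}, and the interplay of coarse and fine grids is familiar from neural approximation theory \cite{yarotsky}. The normalization in \cref{lem:hull} rests on the outer additivity of the simplex, used for depth bounds in \cite{bakaev-approx}. Estimating a Gaussian width with a loss of $2$ per layer is standard for networks with bounded weights; see \cite{barron,nakhleh} for this method and its refinements. That estimate suffices for $n\geq6$, and the new work concerns $n\leq5$. Finally, the entropy exponent $(n-1)/2$ of convex bodies \cite{bronshtein} crosses $2$ at $n=5$, a threshold that is also known in the statistical estimation of convex bodies \cite{kur}.\\

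\noindent\textit{Implications for Input Convex Neural Networks}\\

\cref{thm:main} gives the order of the depth that an input convex maxout network of unlimited width needs for a maximum of $k$ random linear functions. An ICNN corresponds to the case of \eqref{eq:depth} in which every $P_{i2}$ is a point \cite{bakaev-icnn}. Our lower bounds therefore hold for ICNNs as well, whereas our upper bounds use general maxout gates. Together with \cite{brunck}, this shows that the unbounded gap in depth between convex and unrestricted networks is the typical situation as soon as there are three inputs.\\

\noindent\textbf{Notation.} We fix $n\geq3$ and write $s=n-1$ and $\psi=\psi_n$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. The words ``small'' and ``large'' are also relative to $n$. The Euclidean norm is $|\cdot|$, the unit ball of $\R^n$ is $B$, and $e_i$ are the standard basis vectors. For a polytope $K\subset\R^n$ and $x\in\R^s$, we put
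\[
  f_K(x)=h_K(x,1),\qquad F(x)=h_B(x,1)=\sqrt{1+|x|^2}.
\]

\section{Depth Upper Bounds}\label{sec:upper}

This section is devoted to the following bound.

\begin{theorem}\label{thm:upper}
  Let $n\in\{3,4,5\}$ and let $\delta>0$ be small. Let $P$ be a polytope with $(1-\delta)B\subseteq P\subseteq B$, such that every ball of radius $\sqrt\delta$ contains at most $\Lambda$ vertices of $P$. Then
  \[
    d(P)\leq\log\Lambda+C\,\psi(1/\delta).
  \]
\end{theorem}

We will split the vertices of $P$ into few classes, and enclose each class in a shallow polytope that lies inside $P$. We first work with the paraboloid $|x|^2$, and then pass to the ball. In the whole section, $s\in\{2,3,4\}$.

The building blocks are polygons. Let $\varphi:\R\to\R$ be convex and piecewise linear, with pieces $t\mapsto p_it+q_i$, and let $z\in\R^s$. We write $\Pol(\varphi,z)$ for the convex hull of the points $(p_iz,q_i)$. It has dimension at most $2$, hence depth at most $2$, and $f_{\Pol(\varphi,z)}(x)=\varphi(z\cdot x)$. For a finite set $E\subset[-1,1]$, let
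\[
  q_E(t)=\max_{a\in E}\,(2at-a^2),\qquad Z_E=\sum_{i=1}^s\Pol(q_E,e_i).
\]
Then $d(Z_E)\leq2$, the polytope $Z_E$ lies in the box $\Xi=[-2,2]^s\times[-s,s]$, and
\begin{equation}\label{eq:ZE}
  f_{Z_E}(x)=|x|^2-\dist(x,E^s)^2.
\end{equation}

Let $M_1,\ldots,M_\ell\geq2$ be integers, to be chosen later. Put
\[
  N_0=1,\qquad N_j=4M_jN_{j-1},\qquad N=4N_\ell,\qquad\Gamma=\tfrac1N\Z\cap[-1,1],
\]
and define
\[
  A_1=\Big\{\sum_{j=1}^\ell\frac{b_j}{N_j}:b_j\in\{0,\ldots,M_j-1\}\Big\},\qquad A=A_1^s.
\]
Each $a\in A$ has unique \textit{digits} $b_j\in\{0,\ldots,M_j-1\}^s$. Since $(M_i-1)/N_i\leq\frac1{4N_{i-1}}-\frac1{4N_i}$, the digits after the $j$-th contribute at most $1/(4N_j)$ to each coordinate. In particular, $A_1\subset\Gamma\cap[0,1/4]$.

The \textit{cell} of $a$ is the cube $\Omega_a=a+[-\frac1{2N},\frac1{2N}]^s$. The cells are disjoint, and we denote their union by $\Omega$. We regard the digits $b_j$ and the local coordinates $\zeta_i=N(x_i-a_i)$ as functions of $x\in\Omega$.

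For a polytope $K$, let $g_K=f_K-f_{Z_\Gamma}$. We call $K$ \textit{admissible} if $K\subseteq\Xi$ and
\begin{equation}\label{eq:admissible}
  g_K(x)\leq g_K(a)+|x-a|^2+N^{-2}\qquad\text{for all }a\in A,\ x\in\R^s.
\end{equation}
For $m\geq2$, define
\[
  \cA_m=\{g_K|_\Omega: K\text{ is admissible and }d(K)\leq m\}.
\]
If $K,K'$ are admissible, then so are $\conv(K\cup K')$ and $tK+(1-t)K'$ for $0\leq t\leq1$. Hence $\cA_m$ is convex and contains $0$. It follows that the dilates $t\cA_m$ increase with $t\geq0$ and with $m$, and that
\begin{equation}\label{eq:rules}
  t\cA_m+t'\cA_m=(t+t')\cA_m,\qquad g,g'\in t\cA_m\ \Longrightarrow\ \max\{g,g'\}\in t\cA_{m+1}.
\end{equation}
The factor $t$ measures how much curvature must be added to a function to realize it in depth $m$.

\begin{lemma}\label{lem:features}
  The following hold.
  \begin{enumerate}[label=(\alph*)]
  \item The constants $\pm1$ belong to $C\cA_2$, and $\pm\zeta_i\in CN^2\cA_2$.
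  \item Every $[-1,1]$-valued function of the digit $b_j$ belongs to $CM_j^sN_j^2\cA_3$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Write $I_a=[a-\frac1{2N},a+\frac1{2N}]$ for $a\in A_1$. Let $\varphi\in C^2(\R)$ be supported in $[-\frac12,\frac12]$, with $|\varphi''|\leq1$. Suppose that on each $I_a$ it is affine, with slope in $[-\frac1N,\frac1N]$. We claim that $x\mapsto\varphi(x_i)$ belongs to $\cA_2$.

  Let $\bar\varphi$ be the piecewise linear interpolant of $\varphi$ at the nodes $\frac1N(\Z+\frac12)$. It equals $\varphi$ on each $I_a$, and it is within $1/(8N^2)$ of $\varphi$ everywhere. Its slope changes by at most $1/N$ at a node, while the slope of $q_\Gamma$ increases by $2/N$ at each node in $(-1,1)$. So $q_\Gamma+\bar\varphi$ is convex, and it has the same first and last pieces as $q_\Gamma$. Its slopes therefore lie in $[-2,2]$, and its intercepts lie between $-1$ and $\bar\varphi(0)\leq1$. Replacing the $i$-th summand of $Z_\Gamma$ by $\Pol(q_\Gamma+\bar\varphi,e_i)$ gives a polytope $K\subseteq\Xi$ with $d(K)\leq2$ and $g_K(x)=\bar\varphi(x_i)$. It satisfies \eqref{eq:admissible}, because for $a\in A_1$,
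  \[
    \bar\varphi(t)\leq\varphi(a)+\frac{|t-a|}N+\frac{(t-a)^2}2+\frac1{8N^2}\leq\bar\varphi(a)+(t-a)^2+N^{-2}.
  \]
  This proves the claim.

  Fix $0\leq j\leq\ell$, and group the intervals $I_a$ by the first $j$ digits of $a$. The convex hulls of different groups are at distance at least $\frac1{N_j}-\frac1{4N_j}-\frac1N\geq\frac1{2N_j}$. For each group, take a smooth cutoff that equals $1$ on its convex hull, vanishes beyond distance $1/(8N_j)$ from it, and has first and second derivatives bounded by $CN_j$ and $CN_j^2$. These cutoffs have disjoint supports inside $[-\frac12,\frac12]$. Apply the claim to their linear combinations, divided by $CN_j^2$. We find that every $[-1,1]$-valued function of the $i$-th coordinates of $b_1,\ldots,b_j$ belongs to $CN_j^2\cA_2$.

  (a) The case $j=0$ gives the constants. For $\pm\zeta_i$, take $j=\ell$ and multiply the cutoff of $I_a$ by $\pm N(t-a)$.

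  (b) For every value $\beta$ of $b_j$, the rules \eqref{eq:rules} give
  \[
    \one[b_j=\beta]=\max\Big\{0,\ \sum_{i=1}^s\one[b_{j,i}=\beta_i]-(s-1)\Big\}\in CN_j^2\cA_3.
  \]
  A $[-1,1]$-valued function of $b_j$ equals $-1$ plus a combination of these $M_j^s$ indicators with coefficients in $[0,2]$.
\end{proof}

The square root in the next lemma is the source of all the savings in depth.

\begin{lemma}[Littlewood \cite{littlewood}]\label{lem:littlewood}
  A matrix $\sigma$ with $T$ columns and entries in $[-1,1]$ is $2\sqrt T$ times a convex combination of matrices $\alpha\beta^\top$, where $\alpha$ and $\beta$ are vectors with entries $\pm1$.
\end{lemma}
\begin{proof}
  Let $U$ be any matrix of the same size, with rows $U_i$, and let $\beta$ be a uniform random sign vector. By the inequalities of Cauchy--Schwarz and Khintchine,
  \[
    \langle U,\sigma\rangle\leq\sqrt T\sum_i|U_i|\leq2\sqrt T\ \mathbb{E}\sum_i|U_i\cdot\beta|\leq2\sqrt T\max_{\alpha,\beta}\langle U,\alpha\beta^\top\rangle.
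  \]
  The statement follows from the separation theorem.
\end{proof}

\begin{lemma}\label{lem:digits}
  Suppose that
  \begin{equation}\label{eq:growth}
    M_{j-1}^6\leq M_j^{8-s/2}\qquad\text{for }2\leq j\leq\ell.
  \end{equation}
  Then, for all $\sigma_0,\ldots,\sigma_s:A\to[-1,1]$, the function equal to $\sigma_0(a)+\sum_{i=1}^s\sigma_i(a)\zeta_i$ on each cell $\Omega_a$ belongs to $CM_\ell^6N^2\cA_{\ell+4}$.
\end{lemma}
\begin{proof}
  Multiplication by a sign takes one layer, since
  \begin{equation}\label{eq:product}
    \alpha\beta=\max\{\alpha+\beta,\ -\alpha-\beta\}-1\qquad\text{for }\alpha=\pm1,\ |\beta|\leq1.
  \end{equation}
  We show by induction on $j$ that every $[-1,1]$-valued function $\sigma$ of $b_1,\ldots,b_j$ belongs to $\tau_jN_j^2\cA_{j+3}$, where
  \[
    \tau_0=C_0,\qquad\tau_j=\tfrac18M_j^{s/2-2}\tau_{j-1}+C_0M_j^6
  \]
  for a suitable constant $C_0$. The case $j=0$ is \cref{lem:features}(a).

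  For $j\geq1$, view $\sigma$ as a matrix with rows indexed by $(b_1,\ldots,b_{j-1})$ and columns indexed by $b_j$. By \cref{lem:littlewood}, it is $2M_j^{s/2}$ times a convex combination of products $\alpha(b_1,\ldots,b_{j-1})\beta(b_j)$ of sign functions. Apply the induction hypothesis to $\pm\alpha$, and \cref{lem:features}(b) to $\pm\beta$. Then \eqref{eq:rules} and \eqref{eq:product} give
  \[
    \sigma\in2M_j^{s/2}\big(\tau_{j-1}N_{j-1}^2+CM_j^sN_j^2\big)\cA_{j+3}.
  \]
  As $N_j=4M_jN_{j-1}$ and $3s/2\leq6$, this completes the induction.

  By \eqref{eq:growth}, a second induction gives $\tau_j\leq2C_0M_j^6$ for $j\geq1$. Thus every $[-1,1]$-valued function of $a$ belongs to $CM_\ell^6N^2\cA_{\ell+3}$, which takes care of $\sigma_0$. For $i\geq1$, write $\sigma_i$ as a convex combination of sign functions $\alpha(a)$, and use \eqref{eq:product} with $\beta=\zeta_i$.
\end{proof}

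We now choose the digits. The result says that the tangent planes of the paraboloid at the points of $A$ can be perturbed independently, at a cost of $C\psi$ layers.

\begin{proposition}\label{prop:interpolation}
  For every small $r>0$ there are an integer $N$ and a set $A\subset\frac1N\Z^s\cap[0,\frac14]^s$ with
  \[
    r^{-1/2}\leq N\leq\frac1{r\log^2(1/r)},\qquad|A|\geq2^{-C\psi(1/r)}r^{-s},
  \]
  and with the following property. Let $\lambda_a$, $a\in A$, be affine functions with $|\lambda_a(a)|\leq r^2/4$ and $|\nabla\lambda_a|\leq r/4$. Then there is a polytope $K\subseteq\Xi$ with $d(K)\leq C\psi(1/r)$ such that
  \begin{enumerate}[label=(\alph*)]
  \item $f_K(x)=2a\cdot x-|a|^2+\lambda_a(x)$ if $a\in A$ and $|x-a|\leq r$;
  \item $f_K(x)\leq|x|^2-r^2/8$ if $\dist(x,A)\geq r$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  We first show that, for every large $X$, there are $M_1,\ldots,M_\ell$ that satisfy \eqref{eq:growth} and
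  \begin{equation}\label{eq:scales}
    \ell\leq C\psi(X),\qquad M_\ell\leq2^{C\psi(X)},\qquad2^{-C\psi(X)}X\leq N\leq X.
  \end{equation}
  If $s=4$, take all $M_j$ equal to $2^\ell$. Then $N=2^{\ell^2+2\ell+2}$, and the largest $\ell$ with $N\leq X$ works.

  If $s\leq3$, then \eqref{eq:growth} follows from $M_{j-1}\leq M_j^{13/12}$. Put $p_0=2^{24}$ and $p_{i+1}=\lfloor p_i^{13/12}\rfloor\geq p_i^{25/24}$. Let $\ell$ be the largest integer with $32\prod_{i=0}^{\ell-2}(4p_i)\leq X$, so that $2\leq\ell\leq C\log\log X$. Take $M_{\ell-i}=p_i$ for $0\leq i\leq\ell-2$, and let $M_1$ be the largest integer in $[2,p_{\ell-1}]$ for which $N\leq X$. The two maximal choices ensure $N\geq X/8$, and \eqref{eq:scales} follows.

  Now take $X=2^{-C_1\psi(1/r)}/r$ with a large constant $C_1$. We have $|A|=(N/4^{\ell+1})^s$ and $\log\log t\leq\psi(t)=o(\log t)$ as $t\to\infty$, so the bounds on $N$ and $|A|$ hold.

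  The function equal to $8\lambda_a$ on each $\Omega_a$ is $2r/N$ times a function of the form in \cref{lem:digits}. It therefore belongs to $CM_\ell^6Nr\,\cA_{\ell+4}$. By \eqref{eq:scales}, we have $CM_\ell^6Nr\leq1$ if $C_1$ is large enough. Hence there is an admissible $K'$ with $d(K')\leq\ell+4$ and $g_{K'}=8\lambda_a$ on each $\Omega_a$. Set
  \[
    K=\tfrac18K'+\tfrac78Z_{A_1}.
  \]

  Let $x\in\R^s$, let $a$ be a nearest point of $A$, and put $t=|x-a|$. If $x\in\Omega_a$, then \eqref{eq:ZE} gives $f_K(x)=|x|^2-t^2+\lambda_a(x)$. This proves (a), since $r\leq1/(3N)$. It also proves (b) for $x\in\Omega_a$, since $\lambda_a(x)\leq t^2/2$ when $t\geq r$. If $x\notin\Omega_a$, then $t\geq1/(2N)$, and \eqref{eq:admissible} gives $g_{K'}(x)\leq2r^2+t^2+N^{-2}\leq6t^2$. Therefore $f_K(x)\leq|x|^2+\frac68t^2-\frac78t^2$, which proves (b).
\end{proof}

To pass from the paraboloid to the ball, we need a shallow polytope that supplies the difference $F(y)-|y|^2/4$ and has no creases near the grid points.

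\begin{lemma}\label{lem:ball}
  There is a constant $0<\rho_0\leq1/8$ with the following property. For all $0<\rho\leq\rho_0$ and all large integers $N$, there is a polytope $Y\subset e_n+C\rho B$ with $d(Y)\leq2$ such that
  \begin{enumerate}[label=(\alph*)]
  \item $f_Y(y)\leq F(y)-|y|^2/4+N^{-10}$ for $|y|\leq\rho_0$;
  \item for every $a\in\frac1N\Z^s$ with $|a|\leq1$, the function $f_Y$ is affine on the ball of radius $c\rho/(N\log N)$ around $\rho a$, and its value and gradient at $\rho a$ are within $N^{-10}$ of those of $F(y)-|y|^2/4$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $F_D$ be the Taylor polynomial of $F$ at $0$ of degree $D=\lceil10\log N\rceil$. For $|y|\leq1/8$, its value and gradient are within $N^{-10}$ of those of $F$. The absolute values of its coefficients of degree $j$ sum to at most $s^{j/2}\leq2^j$. For a multi-index $\alpha$ of degree $j$, we have the polarization identity
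  \[
    y^\alpha=\frac{j^j}{j!}\sum_{0\leq\beta\leq\alpha}(-1)^{j-\beta_1-\cdots-\beta_s}\binom\alpha\beta\Big(\frac\beta j\cdot y\Big)^j.
  \]
  Hence
  \[
    F_D(y)=1+\frac{|y|^2}2+\sum_i\eta_i(z_i\cdot y)^{j_i},
  \]
  where $4\leq j_i\leq D$, $|z_i|\leq1$, $j_iz_i\in\Z^s$, and $\sum_{i:\,j_i=j}|\eta_i|\leq(4e)^j$.

  Put $\kappa_i=|\eta_i|j_i^2\rho_0^{j_i-2}$ and $\varphi_i(t)=\eta_it^{j_i}+\kappa_it^2$. Choose $\rho_0$, independently of $N$, so small that $\sum_i\kappa_i\leq1/20$. The quadratic form $|y|^2/4-\sum_i\kappa_i(z_i\cdot y)^2$ is then diagonally dominant. It is thus a combination of the squares of the linear forms $y_l$ and $(y_l\pm y_{l'})/2$, with bounded nonnegative coefficients. We add these terms to the list as functions $\varphi_i(t)=\kappa_it^2$ with $j_i=2$, and we discard all terms with $\kappa_i=0$. This gives
  \[
    F_D(y)-\frac{|y|^2}4=1+\sum_i\varphi_i(z_i\cdot y),
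  \]
  where $\varphi_i(0)=\varphi_i'(0)=0$, $\kappa_i\leq\varphi_i''\leq3\kappa_i$ on $[-\rho_0,\rho_0]$, and $\sum_i\kappa_i\leq C$.

  Let $\hat\varphi_i$ be the maximum of the tangent lines of $\varphi_i$ at the points of $\frac\rho{j_iN}\Z\cap[-\rho,\rho]$, and set
  \[
    Y=e_n+\sum_i\Pol(\hat\varphi_i,z_i).
  \]
  The $i$-th polygon lies in $C\kappa_i\rho B$, so $Y\subset e_n+C\rho B$. Since $\hat\varphi_i\leq\varphi_i$ on $[-\rho_0,\rho_0]$, we obtain (a).

  For (b), note that $z_i\cdot\rho a$ is one of the points of tangency. The tangents at consecutive points $t<t'$ cross at the barycenter of the density $\varphi_i''$ on $[t,t']$, which is at distance at least $(t'-t)/6$ from both ends. So $\hat\varphi_i$ coincides with the tangent at $z_i\cdot\rho a$ within distance $\rho/(6DN)$ of this point.
\end{proof}

We will use several times that, for a unit vector $u$ and a vector $v$ with $|v|\geq1-\delta\geq0$,
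\begin{equation}\label{eq:inner}
  u\cdot v=\tfrac12\big(1+|v|^2-|u-v|^2\big)\geq1-\delta-\tfrac12|u-v|^2.
\end{equation}

\begin{proposition}\label{prop:sandwich}
  For every small $\delta>0$ there is a set $\Theta$ of at least $2^{-C\psi(1/\delta)}\delta^{-s/2}$ unit vectors, at pairwise distance at least $3\sqrt\delta$, with the following property. For each $\omega\in\Theta$, let $v_\omega\in B$ satisfy $|v_\omega|\geq1-\delta$ and $|v_\omega-\omega|\leq3\sqrt\delta$, and let $V$ be the set of these points. Then there is a polytope $K$ with
  \[
    V\subset K\subseteq\conv\big(V\cup(1-\delta)B\big)\qquad\text{and}\qquad d(K)\leq C\psi(1/\delta).
  \]
\end{proposition}
\begin{proof}
  Let $S$ be the linear map $(p,q)\mapsto(\rho p/4,\rho^2q/4)$ of $\R^s\times\R$. For $Y$ as in \cref{lem:ball}, we have $Y+S\Xi\subset e_n+C_2\rho B$, with $C_2$ independent of $\rho$ and $N$. Put $\theta=(1+\rho_0^2)^{-1/2}<1$, and fix a constant $\rho\leq\rho_0$ with $C_2\rho\leq(1-\theta)/2$.

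  Let $r=C_3\sqrt\delta$, where $C_3$ is a large constant. Take $N$ and $A$ from \cref{prop:interpolation}, and then $Y$ from \cref{lem:ball}. For small $\delta$ we have $N^{-10}\leq\delta$. Define
  \[
    \omega_a=\frac{(\rho a,1)}{F(\rho a)},\qquad\Theta=\{\omega_a:a\in A\}.
  \]
  These vectors are at pairwise distance at least $c/N\geq3\sqrt\delta$, and their number is as stated. Write $v_a=v_{\omega_a}$.

  Since $rN\log N\leq1/\log(1/r)$, the function $x\mapsto f_Y(\rho x)$ agrees with an affine function $Y_a$ on the ball $|x-a|\leq r$. Define an affine function $\lambda_a$ by
  \begin{equation}\label{eq:lambda}
    Y_a(x)+\frac{\rho^2}4\big(2a\cdot x-|a|^2+\lambda_a(x)\big)=v_a\cdot(\rho x,1).
  \end{equation}
  The tangent plane of $x\mapsto F(\rho x)$ at $a$ is $\omega_a\cdot(\rho x,1)$. By \cref{lem:ball}(b), the value and gradient of $\frac{\rho^2}4\lambda_a$ at $a$ are thus within $\delta$ of those of $(v_a-\omega_a)\cdot(\rho x,1)$. The latter function has gradient at most $3\sqrt\delta$. Its value at $a$ is $F(\rho a)(v_a\cdot\omega_a-1)$, which lies in $[-C\delta,0]$ by \eqref{eq:inner}. Hence, if $C_3$ is large, the functions $\lambda_a$ satisfy the hypotheses of \cref{prop:interpolation}. Let $K'$ be the resulting polytope, and set $K=Y+SK'$. Then $d(K)\leq C\psi(1/\delta)$ and
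  \[
    f_K(\rho x)=f_Y(\rho x)+\frac{\rho^2}4f_{K'}(x).
  \]

  We now compare support functions in all directions. If $|x-a|\leq r$, then $h_K(\rho x,1)=v_a\cdot(\rho x,1)$ by \eqref{eq:lambda}. So $h_K(u)=v_a\cdot u$ on an open cone, which also shows that $v_a$ is a vertex of $K$. If $\dist(x,A)\geq r$ and $|\rho x|\leq\rho_0$, then for large $C_3$,
  \[
    h_K(\rho x,1)\leq F(\rho x)+\delta-\frac{\rho^2r^2}{32}\leq(1-\delta)F(\rho x).
  \]
  A unit vector $u$ in any remaining direction has $u_n<\theta$, so $h_K(u)\leq\theta+C_2\rho\leq1-\delta$. In every direction, therefore, $h_K$ is bounded by the support function of $\conv(V\cup(1-\delta)B)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:upper}]
  The unit vectors within distance $\sqrt\delta$ of $\Theta$ form a fraction $p\geq2^{-C\psi(1/\delta)}$ of the sphere. Fix a $\sqrt\delta$-net of the sphere with $T\leq C\delta^{-s/2}$ points. Take $J=\lceil p^{-1}\ln(2T)\rceil\leq2^{C\psi(1/\delta)}$ independent uniformly rotated copies of $\Theta$. The expected number of net points farther than $\sqrt\delta$ from all copies is at most $Te^{-pJ}<1$. So there are rotated copies $\Theta_1,\ldots,\Theta_J$ whose union is a $2\sqrt\delta$-net.

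  Every vertex of $P$ has norm at least $1-\delta$. We can thus assign it to a pair $(i,\omega)$, where $\omega\in\Theta_i$ is within distance $3\sqrt\delta$ of it. Each pair receives at most $C\Lambda$ vertices. Hence the vertices split into at most $C\Lambda J$ classes, each of which uses a single index $i$ and has at most one vertex for each $\omega\in\Theta_i$.

  Complete each class with the points $(1-\delta)\omega$ for the unused $\omega\in\Theta_i$. By \cref{prop:sandwich}, the class lies in a polytope $K\subseteq P$ of depth at most $C\psi(1/\delta)$. The convex hull of these polytopes is $P$, and \cref{thm:valerdi}(b) gives the bound.
\end{proof}

\section{Depth Lower Bounds}\label{sec:lower}

We return to an arbitrary dimension $n\geq3$. Fix a simplex $\Delta\supset2B$, and define
\[
  \cD_m=\{f_K:K\subseteq\Delta,\ d(K)\leq m\},\qquad\cC=\bigcup_{m\geq0}\cD_m.
\]
The functions in $\cC$ are convex, piecewise linear and $C$-Lipschitz on $\R^s$, and they are uniformly bounded on $I=[0,1]^s$. All norms $\|\cdot\|_p$ are taken on $I$.

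\begin{theorem}[Bronshtein \cite{bronshtein}]\label{thm:bronshtein}
  For $0<\varepsilon\leq1$, the class $\cC$ contains an $\varepsilon$-net for $\|\cdot\|_\infty$ with at most $\exp(C\varepsilon^{-s/2})$ elements.
\end{theorem}

This estimate is sharp for $\cC$. We show that shallow polytopes do not reach it, regardless of the number of summands.

\begin{theorem}\label{thm:entropy}
  If $\varepsilon>0$ is small and $m\leq\psi(1/\varepsilon)/12$, then $\cD_m$ can be covered by
  \[
    \exp\Big(\frac{C\varepsilon^{-s/2}}{\log(1/\varepsilon)}\Big)
  \]
  balls of radius $\varepsilon$ in $L^2(I)$.
\end{theorem}

The first step turns Minkowski sums into averages.

\begin{lemma}\label{lem:hull}
  $\cD_{m+1}\subseteq\conv\{\max\{f,g\}:f,g\in\cD_m\}$.
\end{lemma}
\begin{proof}
  Let $K\subseteq\Delta$ have depth at most $m+1$. It suffices to write $K$ as a Minkowski convex combination of polytopes in $\Delta$, each of which is the convex hull of two polytopes of depth at most $m$. This statement is affinely invariant, so we may assume that $\Delta=\{p:p\geq0,\ \sum_lp_l\leq1\}$.

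  Translate the summands in \eqref{eq:depth} to get $K=z+\sum_iK_i$, where every coordinate has minimum $0$ on every $K_i$. Let $t_i$ be the maximum of the sum of the coordinates on $K_i$, so that $K_i\subseteq t_i\Delta$. Extrema of linear functions add under Minkowski sums. Hence $z\geq0$ and $\sum_lz_l+\sum_it_i\leq1$. This means that $z=t_0z'$, where $t_0=1-\sum_it_i\geq0$ and $z'\in\Delta$. The required combination is $K=t_0z'+\sum_{i:\,t_i>0}t_i(K_i/t_i)$.
\end{proof}

The \textit{Gaussian width} $\gw(S)$ of a nonempty subset $S$ of a Hilbert space is the supremum of $\mathbb{E}\max_{f\in S'}G(f)$ over finite $S'\subseteq S$. Here $G$ is the centered Gaussian process whose covariance is the inner product. We use the following standard facts \cite[Chapter 3]{ledoux}.
\begin{enumerate}[label=(G\arabic*)]
\item $\gw(\conv S)=\gw(-S)=\gw(S)$ and $\gw(S+S')=\gw(S)+\gw(S')$. A ball of radius $t$ in dimension $q$ has width at most $t\sqrt q$.
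\item (Sudakov--Fernique.) A $1$-Lipschitz map does not increase width. This applies to orthogonal projections. It also applies to the map $(f,g)\mapsto\max\{f,g\}$ from $L^2\oplus L^2$ to $L^2$, and gives
  \[
    \gw\big(\{\max\{f,g\}:f\in S,\ g\in S'\}\big)\leq\gw(S)+\gw(S').
  \]
\item (Gaussian concentration.) If all elements of $S_1,\ldots,S_q$ have norm at most $t$, then $\gw(\bigcup_iS_i)\leq\max_i\gw(S_i)+t\sqrt{2\ln q}$.
\item (Sudakov minoration.) $S$ can be covered by $\exp(C\gw(S)^2/\varepsilon^2)$ balls of radius $\varepsilon$.
\end{enumerate}

The class $\cD_0$ is a bounded set of affine functions. So \cref{lem:hull}, (G1) and (G2) give
\begin{equation}\label{eq:crude}
  \gw(\cD_m)\leq C2^m.
\end{equation}
By (G4), the logarithm of the covering number is at most $C4^m\varepsilon^{-2}$. For $s\leq4$ this does not improve on \cref{thm:bronshtein}, and we have to separate the scales.

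For a power of two $N$, divide $I$ into $N^s$ cubes of side $1/N$. Let $\Pi_N$ be the orthogonal projection onto the functions that are affine on each cube, a space of dimension $nN^s$. Let $R_N=\mathrm{Id}-\Pi_N$. This operator acts on each cube separately, and it increases the supremum norm on a cube by at most a factor $C$. We study the quantity
\[
  W_m(N)=\gw(R_N\cD_m),
\]
which measures how much detail depth $m$ can produce below scale $1/N$. Note that $W_0(N)=0$.

For a cube $J$, let $3J$ be the concentric cube with three times its side. Let $\osc_J(f)$ be the diameter of the set of subgradients of $f$ at points of $3J$.

\begin{lemma}\label{lem:curvature}
  Let $f\in\cC$. Then $\sum_J\osc_J(f)\leq CN^{s-1}$, where $J$ runs over the $N^s$ cubes of side $1/N$. Moreover, $\|R_Nf\|_1\leq CN^{-2}$.
\end{lemma}
\begin{proof}
  Put $t=2\sqrt s/N$. For $z\in I$, let $H(z)$ be the mean of $f$ on the ball of radius $4t$ around $z$, minus $f(z)$. Subtract from $f$ an affine function that supports it at $z$. The result is a convex function $g\geq0$ whose mean on that ball is $H(z)$. By Jensen's inequality, $g\leq2^sH(z)$ within distance $2t$ of $z$. So the subgradients of $g$ within distance $t$ of $z$ have norm at most $2^sH(z)/t$. This shows that $\osc_J(f)\leq CNH(z)$ for all $z\in J$, and therefore
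  \[
    \sum_J\osc_J(f)\leq CN^{s+1}\int_IH(z)\,dz.
  \]

  Now $2H(z)$ is the mean of $f(z+h)-2f(z)+f(z-h)$ over $|h|\leq4t$. The integral of this second difference over $I$ is the difference between the integrals of $f(z+h)-f(z)$ over $I$ and over $I-h$. It is at most $C|h|^2$, because $f$ is Lipschitz and the symmetric difference of the two cubes has volume at most $C|h|$. So $\int_IH\leq CN^{-2}$, which proves the first bound.

  On $J$, the function $f$ is within $C\osc_J(f)/N$ of an affine function. Hence $|R_Nf|\leq C\osc_J(f)/N$ on $J$, and the second bound follows.
\end{proof}

A crease of $f$ can make $\|R_Nf\|_2$ as large as $N^{-3/2}$, far above the $L^1$ bound. The next lemma shows that the part of $R_Nf$ responsible for this has small width.

\begin{lemma}\label{lem:creases}
  Let $s\in\{2,3,4\}$, and let $2\leq\mu\leq N$ be powers of two. There is a set $\cS\subset L^2(I)$ with
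  \[
    \gw(\cS)\leq CN^{s/2-2}\mu^{-1/2}\sqrt{\log N},
  \]
  such that every element of $R_N\cC$ is within $L^2$ distance $C\mu^2N^{-2}$ of an element of $\cS$.
\end{lemma}
\begin{proof}
  \textit{The case $s\in\{3,4\}$.} Let $\varepsilon_j=2^j\mu^2N^{-2}$ for $0\leq j\leq j^*$, where $\varepsilon_{j^*}=1$. Fix $\varepsilon_j$-nets in $\cC$ as in \cref{thm:bronshtein}. For $f\in\cC$, let $f_j$ be a nearest element of the $j$-th net, and put $f_{j^*+1}=0$. We take $\cS=\{R_Nf_0:f\in\cC\}$, so that the distance bound holds.

  Write $R_Nf_0=\sum_{j=0}^{j^*}R_N(f_j-f_{j+1})$. The $j$-th term has supremum norm at most $C\varepsilon_j$, and $L^1$ norm at most $CN^{-2}$ by \cref{lem:curvature}. Its $L^2$ norm is therefore at most $C\sqrt{\varepsilon_j}/N$. As $f$ varies, this term takes at most $\exp(C\varepsilon_j^{-s/2})$ values. By (G1) and (G3),
  \[
    \gw(\cS)\leq\frac CN\sum_j\varepsilon_j^{1/2-s/4}\leq\frac CN\,\varepsilon_0^{1/2-s/4}=CN^{s/2-2}\mu^{1-s/2}.
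  \]
  This suffices, because $s\geq3$.\\

  \textit{The case $s=2$.} Divide $I$ into squares $J$ of side $1/L$, where $L=N/\mu$. Let $f\in\cC$. Lift to the graph of $f$ the corners of $3J$ and the breakpoints of $f$ on the boundary of $3J$. The lower convex hull of these points is the graph of a convex function $f_J\geq f$ on $3J$, which equals $f$ on the boundary.

  We first bound $h_J=\max_{3J}(f_J-f)$, by the argument of Aleksandrov's maximum principle \cite[Chapter 1]{gutierrez}. Suppose that $h_J>0$ is attained at $x_0$, and let the affine function $\lambda$ support $f_J$ at $x_0$. Then $f-\lambda$ is nonnegative on the boundary of $3J$ and equals $-h_J$ at $x_0$. If $|p|<h_J/\mathrm{diam}(3J)$, then $f(x)-\lambda(x)-p\cdot x$ attains its minimum over $3J$ in the interior. Hence the subgradients of $f$ at interior points of $3J$ cover an area of at least $cL^2h_J^2$.

  This area is the sum of the areas of the two-dimensional subdifferentials $\partial f(x)$, with $x$ in the interior of $3J$. Subdifferentials at different points have disjoint interiors and lie in a disc of radius $C$. Each $x$ is interior to at most nine squares $3J$. Therefore $\sum_JL^2h_J^2\leq C$, and
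  \begin{equation}\label{eq:aleksandrov}
    \Big\|f-\sum_J\one_Jf_J\Big\|_2\leq\Big(\sum_JL^{-2}h_J^2\Big)^{1/2}\leq CL^{-2}=C\mu^2N^{-2}.
  \end{equation}

  The regions of linearity of $f_J$ have all their vertices on the boundary of $3J$. So its creases are noncrossing chords. Removing them one at a time shows that $f_J$ is an affine function plus a sum $\sum_i\eta_{J,i}|\lambda_{J,i}|$. Here $\eta_{J,i}>0$, and $\lambda_{J,i}$ is an affine function with unit gradient that vanishes on the $i$-th chord.

  To bound the weights, let $\Phi(g)$ be the mean of $g$ over the four corners of $3J$, minus its value at the center. The functional $\Phi$ vanishes on affine functions and is nonnegative on convex ones. We have $\Phi(f_J)\leq\Phi(f)\leq C\osc_J(f)/L$. Suppose that the zero line of $\lambda=\lambda_{J,i}$ meets $J$, and put $t=(|\partial_1\lambda|+|\partial_2\lambda|)/(2L)\geq1/(2L)$. Then $|\lambda|\leq t$ at the center, while the mean of $|\lambda|$ over one pair of opposite corners of $3J$ is at least $3t$. Hence $\Phi(|\lambda|)\geq1/(2L)$. So the chords that meet $J$ have total weight at most $C\osc_J(f)$.

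  The other chords contribute affine functions on $J$, which $R_N$ annihilates. By \cref{lem:curvature}, it follows that $R_N\sum_J\one_Jf_J$ is a nonnegative combination, of total weight at most $CL$, of functions $R_N(\one_J|\lambda|)$. In each of them, $\lambda$ has unit gradient and vanishes somewhere in $I$. Such a function is bounded by $C/N$, and it is supported on the at most $C\mu$ squares of side $1/N$ in $J$ that meet the zero line. Its $L^2$ norm is thus at most $C\sqrt\mu\,N^{-2}$.

  Finally, we may take the functions $\lambda$ from a fixed $N^{-3}$-net for $\|\cdot\|_\infty$ with at most $CN^6$ elements, at the cost of an error $CLN^{-3}\leq CN^{-2}$. Let $\cS$ be $CL$ times the convex hull of $0$ and the resulting functions $R_N(\one_J|\lambda|)$, of which there are at most $CN^8$. The distance bound follows from \eqref{eq:aleksandrov}. By (G1) and (G3),
  \[
    \gw(\cS)\leq CL\sqrt\mu\,N^{-2}\sqrt{\log N}=CN^{-1}\mu^{-1/2}\sqrt{\log N}.\qedhere
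  \]
\end{proof}

We can now prove the main recursion. It says that a new layer produces substantial detail at one scale only if the previous layer already did so at a much coarser scale.

\begin{proposition}\label{prop:recursion}
  Let $s\in\{2,3,4\}$, and let $\mu\geq2$ and $N\geq\mu^3$ be powers of two. Then
  \[
    W_{m+1}(N)\leq2W_m(N/\mu^3)+CN^{s/2-2}\mu^{-1/2}\sqrt{\log N}.
  \]
\end{proposition}
\begin{proof}
  Put $L=N/\mu^3$. The set $\Pi_L\cD_m$ lies in a ball of radius $C$ in dimension $nL^s$. We can therefore partition $\cD_m$ into at most $\exp(CL^s\log N)$ classes $S_i$, such that each $\Pi_LS_i$ lies in a ball of radius $N^{-10}$ in that space. Since $S_i\subseteq R_LS_i+\Pi_LS_i$, (G1) gives $\gw(S_i)\leq W_m(L)+CN^{-8}$. Let
  \[
    T_{ij}=\{R_N\max\{f,g\}:f\in S_i,\ g\in S_j\}\subseteq R_N\cC.
  \]
  By (G2), we have $\gw(T_{ij})\leq2W_m(L)+CN^{-8}$. By \cref{lem:hull} and the linearity of $R_N$, we have $W_{m+1}(N)\leq\gw(\bigcup T_{ij})$.

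  Subtract from each element of $T_{ij}$ its approximation in the set $\cS$ of \cref{lem:creases}, and call the resulting set $T_{ij}'$. Its elements have norm at most $C\mu^2N^{-2}$, and
  \[
    T_{ij}'\subseteq T_{ij}-\cS,\qquad\bigcup T_{ij}\subseteq\cS+\bigcup T_{ij}'.
  \]
  Applying (G1), and (G3) to the sets $T_{ij}'$, we obtain
  \[
    W_{m+1}(N)\leq2W_m(L)+CN^{-8}+2\gw(\cS)+C\mu^2N^{-2}\sqrt{L^s\log N}.
  \]
  It remains to note that $\mu^2N^{-2}L^{s/2}=N^{s/2-2}\mu^{2-3s/2}\leq N^{s/2-2}\mu^{-1}$.
\end{proof}

\begin{proof}[Proof of \cref{thm:entropy}]
  If $s\geq5$, then $4^m\leq\varepsilon^{-1/6}$. By \eqref{eq:crude} and (G4), $\exp(C\varepsilon^{-13/6})$ balls suffice, and $13/6<s/2$.

  Let $s\leq4$. Choose a power of two $N$ such that $N^s$ is within a constant factor of $\varepsilon^{-s/2}/\log^2(1/\varepsilon)$. Then $N\geq\varepsilon^{-1/4}$, and so $m\leq\psi(N)/6\leq\sqrt{\log N}/6$. Put $\mu=2^{\lceil\sqrt{\log N}\rceil}$, and for $0\leq i<m$ define
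  \[
    \mu_i=\mu\quad\text{if }s=4,\qquad\qquad\mu_i=\mu^{7^i}\quad\text{if }s\leq3.
  \]
  The product $(\mu_0\cdots\mu_{m-1})^3$ equals $\mu^{3m}$ in the first case. In the second case it equals $\mu^{(7^m-1)/2}$, and $7^m\leq\sqrt{\log N}$. In both cases it is at most $N$.

  We may thus apply \cref{prop:recursion} $m$ times, with the parameters $\mu_0,\ldots,\mu_{m-1}$ in this order. Since $W_0=0$, we get
  \[
    W_m(N)\leq CN^{s/2-2}\sqrt{\log N}\ \sum_{i=0}^{m-1}2^i(\mu_0\cdots\mu_{i-1})^{3(2-s/2)}\mu_i^{-1/2}.
  \]
  By the choice of the $\mu_i$, the $i$-th term is at most $2^i\mu^{-1/2}$. The sum is therefore at most $2^m\mu^{-1/2}\leq2^{-\sqrt{\log N}/3}$. For small $\varepsilon$, this gives
  \[
    W_m(N)\leq N^{s/2-2}/\log^2N.
  \]

  We have $\cD_m\subseteq\Pi_N\cD_m+R_N\cD_m$, and we cover both summands by balls of radius $\varepsilon/2$. For the first, the logarithm of the number of balls is at most $CN^s\log(1/\varepsilon)$, by the dimension of the range of $\Pi_N$. For the second, by (G4), it is at most
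  \[
    \frac{CN^{s-4}}{\varepsilon^2\log^4N}=C\varepsilon^{-s/2}\,\frac{(N\sqrt\varepsilon)^{s-4}}{\log^4N}\leq C\varepsilon^{-s/2}\,\frac{\log^2(1/\varepsilon)}{\log^4N}.
  \]
  Both quantities are at most $C\varepsilon^{-s/2}/\log(1/\varepsilon)$.
\end{proof}

\section{Depth of Random Polytopes}\label{sec:random}

We treat the two models together. Let $\gamma=n-1$ for points on the sphere, and $\gamma=n+1$ for points in the ball. For a unit vector $u$ and $0<t\leq1$, define
\[
  \scap(u,t)=\{v\in B:u\cdot v>1-t^2\}.
\]
A sample point falls in this cap with probability between $ct^\gamma$ and $Ct^\gamma$. Every point of the cap is within distance $\sqrt2\,t$ of $u$. By \eqref{eq:inner}, for unit vectors $u,u'$ and $t\leq1/2$,
\begin{equation}\label{eq:caps}
  |u-u'|\leq t\quad\Longrightarrow\quad\scap(u,t)\subseteq\scap(u',2t).
\end{equation}
From now on, $k$ is large.

\begin{proposition}\label{prop:random-upper}
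  With probability at least $1-Ck^{-2}$, we have $d(P_k)\leq C\psi(k)$.
\end{proposition}
\begin{proof}
  For $n\geq6$, this is \cref{thm:valerdi}(b). In any dimension, let $t=(C_4k^{-1}\log k)^{1/\gamma}$ with a large constant $C_4$, and fix a $t$-net of the sphere with at most $Ct^{-s}\leq Ck$ points. By Chernoff's inequality and a union bound, the following holds with probability at least $1-Ck^{-2}$: for every $u$ in the net, $\scap(u,t)$ contains a sample point, and $\scap(u,5t)$ contains at most $C\log k$ of them.

  Assume this event, and put $\delta=4t^2\geq1/k$. By \eqref{eq:caps}, we have $h_{P_k}\geq1-\delta$ on the sphere, so $(1-\delta)B\subseteq P_k\subseteq B$. If a ball of radius $\sqrt\delta=2t$ contains a vertex, then the whole ball is within distance $6t$ of some $u$ in the net. By \eqref{eq:inner}, all vertices in the ball lie in $\scap(u,5t)$, so there are at most $C\log k$ of them. For $n\leq5$, \cref{thm:upper} now gives $d(P_k)\leq\log(C\log k)+C\psi(k)\leq C\psi(k)$.
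\end{proof}

On the event in this proof, every edge of $P_k$ has length at most $C\sqrt\delta$, because it avoids the interior of $(1-\delta)B$. Sets of pairwise adjacent vertices therefore have at most $C\log k$ elements, and at most four when $n=3$, by planarity. This justifies the comparison with \cref{thm:valerdi}(d) made in \cref{sec:intro}.

For the lower bound, we show that $f_{P_k}$ is unlikely to be close to any given function. Put $\xi=k^{-1/\gamma}$, and note that $\xi^{-s}\geq\sqrt k$.

\begin{lemma}\label{lem:smallball}
  There is a constant $c_0>0$ such that, for every $f\in L^2(I)$,
  \[
    \mathbb{P}\big(\|f_{P_k}-f\|_2\leq2c_0\xi^2\big)\leq\exp(-c\,\xi^{-s}).
  \]
\end{lemma}
\begin{proof}
  The map $\omega(x)=(x,1)/F(x)$ is $1$-Lipschitz on $I$ and has a Lipschitz inverse, and $f_{P_k}(x)=F(x)\,h_{P_k}(\omega(x))$. Choose $J\geq c\,\xi^{-s}$ disjoint balls $E_j\subset I$ of radius $\xi$, whose centers are mapped to unit vectors $u_j$ at pairwise distance at least $20\xi$. The caps $\scap(u_j,6\xi)$ are then disjoint. By \eqref{eq:caps}, we have two implications:
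  \begin{enumerate}[label=(\roman*)]
  \item if $\scap(u_j,\xi)$ contains a sample point, then $f_{P_k}\geq(1-4\xi^2)F$ on $E_j$;
  \item if $\scap(u_j,6\xi)$ contains no sample point, then $f_{P_k}\leq(1-9\xi^2)F$ on $E_j$.
  \end{enumerate}
  If $f\leq(1-6\xi^2)F$ on at least half of $E_j$, let $D_j$ be the event in the hypothesis of (i). Otherwise, let it be the event in the hypothesis of (ii). In both cases, $D_j$ implies
  \[
    \int_{E_j}(f_{P_k}-f)^2\geq c\,\xi^{s+4}.
  \]

  Suppose for a moment that the number of sample points is Poisson with mean $k$. The events $D_j$ are then independent. Since $k\xi^\gamma=1$, each has probability at least a constant $p>0$. By Chernoff's inequality, the probability that fewer than $pJ/2$ of them occur is at most $e^{-pJ/8}$. Conditioning on having exactly $k$ points increases this probability by at most a factor $C\sqrt k$, so it remains at most $\exp(-c\,\xi^{-s})$. When at least $pJ/2$ of the events occur, we have $\|f_{P_k}-f\|_2^2\geq c\,\xi^4$.
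\end{proof}

\begin{theorem}\label{thm:robust}
  With probability at least $1-\exp(-c\sqrt k)$, every polytope $K$ within Hausdorff distance $c\,k^{-2/\gamma}$ of $P_k$ satisfies $d(K)\geq c\,\psi(k)$.
\end{theorem}
\begin{proof}
  Let $\varepsilon=c_0\xi^2$ and $m=\lfloor\psi(1/\varepsilon)/12\rfloor$, so that $m\geq c\,\psi(k)$. Fix a covering of $\cD_m$ as in \cref{thm:entropy}. Suppose that a polytope $K$ with $d(K)\leq m$ is within Hausdorff distance $\varepsilon/\sqrt n$ of $P_k$. Then $K\subset2B\subset\Delta$, so $f_K\in\cD_m$. Also $\|f_K-f_{P_k}\|_2\leq\varepsilon$. Hence $f_{P_k}$ is within $2\varepsilon$ of one of the centers of the covering. By \cref{lem:smallball}, this happens with probability at most
  \[
    \exp\Big(\frac{C\xi^{-s}}{\log(1/\varepsilon)}-c\,\xi^{-s}\Big)\leq\exp(-c\sqrt k).\qedhere
  \]
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
  The upper bound is \cref{prop:random-upper}. The lower bound is the case $K=P_k$ of \cref{thm:robust}. For large $k$, the two failure probabilities add up to less than $1/k$.
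\end{proof}

We have not optimized the constants, and we do not know whether $d(P_k)/\psi_n(k)$ converges. For $n\geq6$, a natural first step would be to find the exact exponential growth rate of the Gaussian width in \eqref{eq:crude}.

\end{document}
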